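\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{On the List Size in Sequence Reconstruction with Unique Error Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the error pattern version of Levenshtein's sequence reconstruction problem, a $q$-ary word of length $n$ is sent through $N$ channels which apply pairwise different error patterns, although their outputs may coincide. Earlier work concerns the number of channels that forces a unique answer. We ask how long the list of candidates can be with fewer channels. Suppose that any word may be sent, and that either every channel makes exactly $t$ deletions or every channel makes exactly $t$ insertions. For fixed $q$ and $t$, we show that the largest list has size $\Theta(n^t/N)$ for every possible $N$, whether or not the receiver sees the multiplicities of the outputs. The upper bound comes from an inequality valid for all $1\le t\le n$: if each word of $Y\subseteq\Z_q^{n-t}$ is a subsequence of each word of $X\subseteq\Z_q^n$, then there are at most $(Kqn/t)^t$ embeddings between the two sets, where $K$ is an absolute constant.

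For fixed $q,t$ and $n^{t-1}\ll N\ll n^t$, we find the asymptotic list size when multiplicities are not seen. For deletions it is $\binom{t}{\lfloor t/2\rfloor}\binom nt/N$. In the same range, seeing the multiplicities shortens the largest list for deletions by the factor $(4/3)^t$, up to factors polynomial in $t$.
\end{abstract}

\noindent\textbf{Keywords:} Sequence Reconstruction, Error Patterns, List Decoding, Deletion Errors, Insertion Errors, Subsequences.

\section{Introduction}

In the \emph{sequence reconstruction problem} of Levenshtein \cite{Lev1,Lev2}, one word is sent through $N$ noisy channels and the receiver tries to identify it from all the outputs together. The problem is of current interest because reading a DNA-based memory returns many faulty copies of each strand. In the \emph{traditional} model the outputs are required to be distinct. Junnila, Laihonen and Lehtil\"a \cite{JLL} proposed to require only that the \emph{errors} be distinct. For a fixed number of deletions, unique decoding then takes a constant fraction of all error patterns in the worst case. We ask how much the receiver knows before this point is reached.

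Let $q\ge2$ and $\Z_q=\{0,\dots,q-1\}$. We write $[a,b]=\{a,a+1,\dots,b\}$, and $|\bw|$ for the length of a word $\bw$. A \emph{run} is a maximal block of equal consecutive symbols. An \emph{embedding} of $\by$ in $\bx$ is a set of positions of $\bx$ which spells $\by$. The number of embeddings is denoted by $\binom{\bx}{\by}$. If it is positive, then $\by$ is a \emph{subsequence} of $\bx$, the word $\bx$ is a \emph{supersequence} of $\by$, and we write $\by\preceq\bx$. The \emph{leftmost} embedding matches each symbol of $\by$ as early as possible. The notation $a\ll b$ means that $a/b\to0$, and $a\sim b$ that $a/b\to1$, as $n\to\infty$.

Unless stated otherwise, the transmitted word is an arbitrary $\bx\in\Z_q^n$, and either each channel makes exactly $t$ deletions ($1\le t\le n$) or each channel makes exactly $t\ge1$ insertions. An \emph{error pattern} is, respectively, a \emph{deletion vector}, which selects $t$ positions, or an \emph{insertion vector}, which places words of total length $t$ in the $n+1$ gaps of $\bx$. The number of patterns is $M=\binom nt$ for deletions and $M=q^t\binom{n+t}t$ for insertions. The channels apply $N$ different patterns, where $1\le N\le M$. The receiver knows $N$. In the \emph{multiset model} it gets the multiset $Y_m$ of outputs, and in the \emph{non-multiset model} only the underlying set $Y$. The \emph{list} $T(Y_m)$, respectively $T(Y)$, consists of the words from which $N$ different patterns can produce what was received. The largest possible list sizes are denoted by $\LL_m$ and $\LL$. Since $T(Y_m)\subseteq T(Y)$, we have $\LL_m\le\LL$.

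For deletions, the point at which $\LL$ drops to one is known exactly.

\begin{theorem}[{\cite[Theorems 6 and 7]{JLL}}]\label{thm:JLL}
For exactly $t$ deletions and $n\ge2t+2$, the least $N$ giving $\LL=1$ is $\binom nt-\binom{\lceil n/2\rceil-1}{t}+1$.
\end{theorem}

For insertions, Junnila, Laihonen, Lehtil\"a and Padavu Devaraj \cite{JLLP} determined the corresponding number in both models when $t=1$, and gave bounds in the multiset model for general $t$. Both papers define the list size but aim at unique decoding.

Longer lists have been studied in the traditional model. See \cite{YB,JLLlist} for substitutions. The closest work is that of Abu-Sini and Yaakobi \cite{AY}, who found the largest list for binary insertion and deletion channels for specific numbers of distinct outputs. Such results do not give the list size in the error pattern models, where many channels may return the same word.

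In Section \ref{sec:lists}, we prove that $\LL$ and $\LL_m$ are inversely proportional to $N$ over the whole range $1\le N\le M$, up to a factor $(O(q))^t$ (Theorem \ref{thm:list}). Thus, for fixed $q$ and $t$, a list of size at most $L$ is guaranteed by $O(n^t/L+1)$ channels for large $n$, and this order is optimal. The main step is an inequality on embeddings (Theorem \ref{thm:main}). In Section \ref{sec:many}, we fix $q$ and $t$ and let $n^{t-1}\ll N\ll n^t$. We determine the constant of proportionality in the non-multiset model, and show that for deletions it is exponentially smaller in $t$ in the multiset model. The same method gives, for fixed $q$ and $t$, the asymptotic number of channels for unique decoding in the non-multiset model, for both error types and any prescribed minimum distance up to $t$.

\section{List sizes}\label{sec:lists}

Let $m_\bx(\by)$ be the number of patterns which turn $\bx$ into $\by$. It equals $\binom{\bx}{\by}$ for deletions and $\binom{\by}{\bx}$ for insertions. A word $\bx$ belongs to $T(Y_m)$ exactly when each $\by$ occurs in $Y_m$ at most $m_\bx(\by)$ times. It belongs to $T(Y)$ exactly when
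\begin{equation}\label{eq:list}
m_\bx(\by)\ge1\text{ for all }\by\in Y\qquad\text{and}\qquad |Y|\le N\le\sum_{\by\in Y}m_\bx(\by).
\end{equation}

\begin{example}\label{ex:runs}
Let one deletion occur. In the traditional model, three outputs always determine the transmitted word \cite{Lev2}. With three different deletion vectors we may receive $001100$ three times, and then the list is $\{0001100,\,0011100,\,0011000\}$. In general, a single output word with runs of length $N-1$ leaves one candidate for each run, that is, about $n/(N-1)$ candidates.
\end{example}

Long runs are not the only source of repeated outputs.

\begin{example}\label{ex:alt}
Let two deletions occur and $n\ge4$. Let $\bz=0101\cdots$ have length $n-1$, and let $Y$ consist of its $n-1$ subsequences of length $n-2$. Obtain $\bx$ from $\bz$ by doubling one symbol. The $2n-3$ deletion vectors which meet the doubled pair give outputs in $Y$. At least $n-4$ further vectors delete two adjacent symbols outside this pair. Their common output begins with $0$ and has just one pair of equal neighbours, so it lies in $Y$ as well. Hence $\LL\ge n-1$ for $N=3n-7$.
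\end{example}

\subsection{Embeddings}

By \eqref{eq:list}, the product $N|T(Y)|$ is at most the number of embeddings between $Y$ and $T(Y)$. A single word of length $n-t$ has $q^t\binom nt$ embeddings in the words of length $n$. The next theorem says that a whole set of words cannot do much better, provided that we count only embeddings in its \emph{common} supersequences. We put $K=9e^9$ and make no attempt to optimize this value.

\begin{theorem}\label{thm:main}
Let $q\ge2$ and $1\le t\le n$. Let $X\subseteq\Z_q^n$ and $Y\subseteq\Z_q^{n-t}$ be such that $\by\preceq\bx$ for all $\bx\in X$ and $\by\in Y$. Then
$$\sum_{\bx\in X}\sum_{\by\in Y}\binom{\bx}{\by}\le\left(\frac{Kqn}{t}\right)^t.$$
\end{theorem}

\begin{proof}
We may assume that $X$ and $Y$ are nonempty. Denote the sum by $W$. It counts the pairs $(\bx,\bd)$ in which the deletion vector $\bd$ turns $\bx\in X$ into a word $\by\in Y$. Choose such a pair uniformly at random, and let $\mu$ and $\nu$ be the distributions of $\bx$ and $\by$. They are positive on all of $X$ and $Y$.

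These two random words are dependent, whereas the hypothesis is useful for independent words. We will therefore bound $W$ using a weight whose logarithm is a function of $\bx$ plus a function of $\by$. The mean of this logarithm depends only on $\mu$ and $\nu$. Put
$$Q=q+1\qquad\text{and}\qquad\lambda=\frac t{n+1}.$$

We first rewrite the words along a periodic sequence, as is done in the study of DNA synthesis \cite{Lenz}. Append the new symbol $q$ to every word as an end marker. A clock shows the symbols $0,1,\dots,q,0,1,\dots$ at times $1,2,\dots$. Write the symbols of a word $\bw$ one after another, each at the first later time at which the clock shows it. Let $\hat\bw$ be the binary word which has a $1$ at each writing time, has zeros elsewhere, and ends when the marker is written. For instance, $q=2$ and $\bw=100$ give $\hat\bw=010\,100\,101$. The word $\hat\bw$ ends at its $(|\bw|+1)$th one and contains no $Q$ consecutive zeros. Its length is $QR(\bw)$ for an integer $R(\bw)\le|\bw|+1$.

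For binary words $\bu$ and $\bv$, let
\begin{align*}
\beta(\bu)&=\Pr\nolimits_\mu(\hat\bx\text{ begins with }\bu1\mid\hat\bx\text{ begins with }\bu),\\
\alpha(\bv)&=\Pr\nolimits_\nu(\hat\by\text{ begins with }\bv0\mid\hat\by\text{ begins with }\bv),
\end{align*}
with value $0$ if the condition has probability zero. Give every bit a \emph{factor} as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
&bit $0$&bit $1$\\\hline
in $\hat\bx$, after the prefix $\bu$&$1-\frac23\beta(\bu)$&$\beta(\bu)$\\\hline
in $\hat\by$, after the prefix $\bv$&$\alpha(\bv)$&$1-\frac23\alpha(\bv)$\\\hline
\end{tabular}
\end{center}
Let $f(\bx)$ and $g(\by)$ be the products of the factors of all bits of $\hat\bx$ and $\hat\by$, respectively. They are positive on $X$ and $Y$.

Consider any embedding of $\by$ in $\bx$, and match the two markers as well. Cut $\hat\by$ after every $1$, and cut $\hat\bx$ after every $1$ which represents a matched symbol. Both words fall into $n-t+1$ \emph{pieces}. Corresponding pieces begin at the same clock symbol and end at the same clock symbol. Hence, if a piece of $\hat\by$ is $0^{d-1}1$, where $1\le d\le Q$, then the corresponding piece of $\hat\bx$ has length $d+hQ$ for some $h\ge0$. The numbers $h$ add up to $R(\bx)-R(\by)$.

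\medskip
\noindent\textbf{Claim 1:} We have
$$\sum_{\bx\in X}\sum_{\by\in Y}\binom{\bx}{\by}f(\bx)g(\by)\lambda^{R(\bx)-R(\by)}\le(3e)^t.$$

\noindent\textit{Proof of Claim 1.} A \emph{stage} extends a pair $(\bu,\bv)$ of binary words in the following way. First, for some $h\ge0$, it appends $hQ$ arbitrary bits to $\bu$ alone. Then it appends a finite sequence of pairs of bits, the first bit of each pair to $\bu$ and the second to $\bv$. The last pair is $(1,1)$, and every earlier pair is $(0,0)$ or $(1,0)$. The \emph{weight} of the stage is the product of the factors of the appended bits, multiplied by $\lambda^h$, and by $1/3$ for each $1$ appended to $\bu$ other than the last one.

The two choices for a single bit contribute in total $1-\frac23\beta+\frac13\beta\le1$, where $\beta$ is evaluated at the current prefix. The three choices for a pair contribute
$$\left(1-\tfrac23\beta\right)\alpha+\tfrac13\beta\alpha+\beta\left(1-\tfrac23\alpha\right)=\alpha+\beta-\alpha\beta\le1.$$
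Therefore, the stages with a given start and a given $h$ have total weight at most $\lambda^h$. It follows that the sequences of $n-t+1$ stages starting from two empty words have total weight at most
$$(1-\lambda)^{-(n-t+1)}=\left(1+\frac t{n-t+1}\right)^{n-t+1}\le e^t.$$

An embedding of $\by$ in $\bx$ gives such a sequence, with one stage for each pair of corresponding pieces. The sequence determines $\bx$ and the embedding. Since $t$ symbols are unmatched, its weight is $3^{-t}f(\bx)g(\by)\lambda^{R(\bx)-R(\by)}$. This proves Claim 1.

\medskip
Put $\kappa=\E_\mu R(\bx)-\E_\nu R(\by)$.

\medskip
\noindent\textbf{Claim 2:} We have
$$\E_\mu\ln\frac1{f(\bx)}+\E_\nu\ln\frac1{g(\by)}\le(t-\kappa)\ln\frac1\lambda+t\ln Q+8t.$$

\noindent\textit{Proof of Claim 2.} Draw $\bx$ from $\mu$ and $\by$ from $\nu$ \emph{independently}. By the hypothesis, $\by\preceq\bx$. We read the pieces of the leftmost embedding in order. In each pair of pieces, we first make $d$ \emph{joint steps}, each of which reads one bit of $\hat\bx$ and one bit of $\hat\by$. Then we read $h$ \emph{rounds} of $Q$ bits from $\hat\bx$ alone, one bit at a time.

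As the embedding is leftmost, the bits number $d,d+Q,\dots,d+(h-1)Q$ of the piece of $\hat\bx$ are zeros. So the procedure can be described without looking ahead. We make joint steps until $\hat\by$ gives a $1$, and then start a new round whenever the last bit read from $\hat\bx$ is $0$. A history of the reading is thus an event of the form ``$\hat\bx$ begins with $\bu$ and $\hat\by$ begins with $\bv$''. Given the history, the next bits of the two words are independent, and their distributions are given by $\beta=\beta(\bu)$ and $\alpha=\alpha(\bv)$.

Let $a$ be the expected number of joint steps with outcome $(1,0)$. Let $b$ be the expected total number of ones among the first $Q-1$ bits of the rounds. These ones together represent the unmatched symbols, so $a+b=t$. The expected number of rounds is $\kappa$. Every round is preceded by a zero, and hence has a one among its first $Q-1$ bits. Consequently,
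\begin{equation}\label{eq:ab}
0\le\kappa\le b\le t\qquad\text{and}\qquad a\le t-\kappa.
\end{equation}
Every joint step with outcome $(0,1)$ is followed by a round, so the expected number of such steps is at most $\kappa$. The number of all joint steps is $|\hat\by|\le Q(n+1)$.

Let the \emph{cost} of a bit be minus the logarithm of its factor. We need to bound the expected total cost. Given the history, the next bit of $\hat\bx$ has expected cost $\psi(\beta)$ and the next bit of $\hat\by$ has expected cost $\psi(\alpha)$, where
$$\psi(p)=p\ln\frac1p+(1-p)\ln\frac1{1-2p/3}\le p\ln\frac1p+2p(1-p).$$
Here $0\ln(1/0)=0$, and the inequality holds because $-\ln(1-2p/3)\le p\ln3$ by convexity. We will also use
\begin{equation}\label{eq:tangent}
p\ln\frac1p\le p\ln\frac1\eta+\eta-p\qquad(\eta>0).
\end{equation}

In a joint step, the outcomes $(1,0)$ and $(0,1)$ have probabilities $\pi=\alpha\beta$ and $\pi'=(1-\alpha)(1-\beta)$. Using \eqref{eq:tangent} with $\eta=1$, we get
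\begin{align*}
\alpha\ln\frac1\alpha+\beta\ln\frac1\beta&=\pi\ln\frac1\pi+(1-\beta)\alpha\ln\frac1\alpha+(1-\alpha)\beta\ln\frac1\beta\le\pi\ln\frac1\pi+2\pi',\\
\alpha(1-\alpha)+\beta(1-\beta)&=\pi+\pi'-(1-\alpha-\beta)^2\le\pi+\pi'.
\end{align*}
By \eqref{eq:tangent} with $\eta=\lambda/Q$, the expected cost of the step is at most $\pi\ln(Q/\lambda)+\lambda/Q+\pi+4\pi'$. Hence the joint steps have expected total cost at most
$$a\ln(Q/\lambda)+t+a+4\kappa.$$

By \eqref{eq:tangent} with $\eta=1/Q$, each of the first $Q-1$ bits of a round has expected cost at most $\beta\ln Q+1/Q+\beta$. The last bit has expected cost at most $1/e+1/2<1$. Hence the rounds have expected total cost at most
$$b\ln Q+b+2\kappa.$$
The two bounds add up to $a\ln(1/\lambda)+t\ln Q+2t+6\kappa$, and Claim 2 follows from \eqref{eq:ab}.

\medskip
We return to the uniformly chosen pair $(\bx,\bd)$ and its output $\by$. Claim 1 states that
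$$W\cdot\E\left[f(\bx)g(\by)\lambda^{R(\bx)-R(\by)}\right]\le(3e)^t.$$
Jensen's inequality and Claim 2 now give
$$\ln W\le t\ln(3e)+\E_\mu\ln\frac1{f(\bx)}+\E_\nu\ln\frac1{g(\by)}+\kappa\ln\frac1\lambda\le t\ln\frac{3e^9Q}{\lambda}.$$
Since $Q/\lambda=(q+1)(n+1)/t\le3qn/t$, the theorem follows.
\end{proof}

\subsection{Deletion and insertion vectors}

We can now bound the list size for every number of channels. The lower bound extends Example~\ref{ex:runs}.

\begin{theorem}\label{thm:list}
Let $q\ge2$. Let each channel make exactly $t$ deletions and put $n_*=n$, or let each channel make exactly $t$ insertions and put $n_*=n+t$. Then, for all $N\in[1,M]$,
$$\frac1N\left(\frac{n_*}{4t}\right)^t\le\LL_m\le\LL\le\frac1N\left(\frac{Kqn_*}{t}\right)^t.$$
In particular, for fixed $q$ and $t$, both $\LL$ and $\LL_m$ are $\Theta(n^t/N)$, uniformly in $N$.
\end{theorem}

\begin{proof}
By \eqref{eq:list}, we have $N|T(Y)|\le\sum_{\bx\in T(Y)}\sum_{\by\in Y}m_\bx(\by)$, and every term is positive. Theorem \ref{thm:main} gives the upper bound. For insertions it is applied with the outputs as the longer words.

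For the lower bound, we may assume that $n_*>4tN^{1/t}$, since otherwise it is at most one. Put $r=\lfloor N^{1/t}\rfloor$ for deletions and $r=\lfloor N^{1/t}\rfloor+1$ for insertions. Take a word $\by$ of the output length with $\rho=\lfloor|\by|/r\rfloor$ runs, each of length at least $r$. In both cases $|\by|/r\ge n_*/(2N^{1/t})$, so $\rho\ge n_*/(4N^{1/t})>t$.

Choose $t$ runs of $\by$. For deletions, lengthen each of them by one symbol, and for insertions, shorten each by one symbol (here $r\ge2$). This gives $\binom\rho t$ different words $\bx$, each with $m_\bx(\by)\ge(\lfloor N^{1/t}\rfloor+1)^t\ge N$. All of them are in the list when $\by$ is received $N$ times. Thus $\LL_m\ge\binom\rho t\ge(\rho/t)^t\ge(n_*/(4t))^t/N$.
\end{proof}

\begin{remark}
If the channels make \emph{at most} $t$ errors of one type, then the lower bound holds with the same proof. The upper bound holds with an extra factor $t+1$, as we can apply Theorem \ref{thm:main} to each output length separately.

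However, the two error types cannot be mixed. Let each channel insert one symbol and delete one of the original symbols, so that there are $qn(n+1)$ patterns. Let $Y$ consist of the $n$ words $0^i10^{n-1-i}$. Each of them can be turned into each word of $Y$, and the $n^2-1$ patterns which delete a zero and insert a zero keep it in $Y$. Hence $\LL\ge n$ for $N=n^2-1$ and $n\ge2$. So $N\LL$ is not bounded by a constant times the number of patterns.
\end{remark}

\section{Many channels}\label{sec:many}

In this section, $q$ and $t$ are fixed and $n\to\infty$. The constants in the $O$-notation depend only on $q$ and $t$. We first show that once $N$ is large compared to $n^{t-1}$, the words of a list differ only in their run lengths.

\subsection{Runs}

The \emph{skeleton} of a word $\bw$ is obtained by shortening every run to one symbol. The length of the $i$th run is denoted by $r_i(\bw)$. An embedding sends successive runs to strictly later runs. So if $\bu\preceq\bv$, then the skeleton of $\bu$ is a subsequence of the skeleton of $\bv$. If the skeletons are equal, then
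\begin{equation}\label{eq:runs}
\bu\preceq\bv\quad\text{if and only if}\quad r_i(\bu)\le r_i(\bv)\text{ for all }i.
\end{equation}

We borrow a term from sticky channels (see, for example, \cite{PCCV}). A deletion is \emph{sticky in the $i$th run} of $\bx$ if it removes a symbol of this run other than the last one. An insertion is \emph{sticky in the $i$th run} if it puts the symbol of this run in the gap just before one of the positions of the run. A pattern with only sticky errors preserves the skeleton. A \emph{subpattern} is obtained by cancelling some errors of a pattern. We call a word \emph{compatible} with $\bx'$ if it is a subsequence of $\bx'$ in the case of deletions, and a supersequence of $\bx'$ in the case of insertions.

\begin{lemma}\label{lem:sticky}
Let $\bx,\bx'\in\Z_q^n$, and consider the patterns of $t$ errors which turn $\bx$ into a word compatible with $\bx'$. All but $O(n^{t-1})$ of them have a subpattern which does the same and has only sticky errors.
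\end{lemma}

\begin{proof}
Call a pattern \emph{minimal} if its output is compatible with $\bx'$ but the output of no proper subpattern is. A pattern of $k$ errors is a subpattern of $O(n^{t-k})$ patterns of $t$ errors. So it suffices to show, for $k\in[1,t]$, that only $O(n^{k-1})$ minimal patterns of $k$ errors contain an error which is not sticky. We will cancel one error of such a pattern and show that there are at most $k+1$ ways to restore it. (For binary deletions, this count is a special case of \cite[Theorem 4]{PGK}.)

Consider deletions. Some deleted symbol differs from the next kept symbol or has no kept symbol after it, since otherwise all the deletions are sticky. Cancel this deletion, and let $\bw$ be the new output. Then $|\bw|=n-k+1$ and $\bw\not\preceq\bx'$. The restored symbol is at a position $i$ which ends a run of $\bw$ and whose deletion gives a subsequence of $\bx'$.

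Let $g(j)$ be the length of the shortest prefix of $\bx'$ containing $w_1\cdots w_j$ as a subsequence, or $\infty$ if there is none. Then $g(j)-j$ is nondecreasing. The word $w_{i+1}\cdots w_{|\bw|}$ embeds in $\bx'$ after position $g(i-1)$, so $g(i-1)-(i-1)\in[0,k]$. If $g(i)=g(i-1)+1$, then this embedding avoids position $g(i)$, because $i$ ends a run. This would give $\bw\preceq\bx'$. Hence $g(i)-i>g(i-1)-(i-1)$, which leaves at most $k+1$ choices for $i$.

Consider insertions. Some inserted symbol $a$ differs from the next symbol of the output or is its last symbol. Cancel this insertion, and let $\bw$ be the new output. Then $|\bw|=n+k-1$ and $\bx'\not\preceq\bw$. Say that $a$ stood after the first $i$ symbols of $\bw$.

Let $h(j)$ be the length of the longest prefix of $\bx'$ which is a subsequence of $w_1\cdots w_j$. Then $j-h(j)$ is nondecreasing. The leftmost embedding of $\bx'$ in the original output must use $a$. Hence $a=x'_{h(i)+1}$ and $n-h(i)-1\le|\bw|-i$, that is, $i-h(i)\in[0,k]$. If $i<|\bw|$, then $w_{i+1}\ne a$ and so $h(i+1)=h(i)$. Thus different choices of $i$ have different values of $i-h(i)$, and there are at most $k+1$ choices for $(i,a)$.
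\end{proof}

\begin{lemma}\label{lem:structure}
There is a constant $B=B(q,t)$ with the following property. Let $N>Bn^{t-1}$ and $X\subseteq T(Y)$, where $|X|\ge2$.
\begin{enumerate}
\item[(i)] All words of $X$ have the same skeleton.
\item[(ii)] Let $z_i$ be the minimum of $r_i(\bx)$ over $X$ for deletions, and the maximum for insertions. Put $\delta_i(\bx)=|r_i(\bx)-z_i|$. Then $k=\sum_i\delta_i(\bx)$ does not depend on $\bx\in X$, and $1\le k\le t$.
\item[(iii)] For each $\bx\in X$, all but at most $Bn^{t-1}$ of the patterns with output in $Y$ have at least $\delta_i(\bx)$ sticky errors in the $i$th run for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_0n^{t-1}$ bound the number of exceptions in Lemma \ref{lem:sticky}, and put $B=(t+1)B_0$. Let $\bx,\bx'\in X$. At least $N$ patterns turn $\bx$ into a word of $Y$, and all words of $Y$ are compatible with $\bx'$. By Lemma \ref{lem:sticky}, some word with the skeleton of $\bx$ is compatible with $\bx'$. The same holds with the roles exchanged. So each of the two skeletons is a subsequence of the other, which proves (i).

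We have $k=|n-\sum_iz_i|$, and $k\ge1$ since $|X|\ge2$. For a given $i$, choose $\bx'\in X$ with $r_i(\bx')=z_i$. By Lemma \ref{lem:sticky} and \eqref{eq:runs}, at most $B_0n^{t-1}$ patterns turn $\bx$ into a word of $Y$ with fewer than $\delta_i(\bx)$ sticky errors in the $i$th run. If $k>t$, then some set of at most $t+1$ runs already requires more than $t$ errors. This gives $N\le(t+1)B_0n^{t-1}$, a contradiction. Hence $k\le t$, and (iii) follows by adding up the exceptions for the at most $t$ runs with $\delta_i(\bx)>0$.
\end{proof}

With this notation, let $P(\bx)$ be the number of patterns of $k$ errors with exactly $\delta_i(\bx)$ sticky errors in the $i$th run for every $i$. For deletions $P(\bx)=\prod_i\binom{z_i+\delta_i(\bx)-1}{\delta_i(\bx)}$, and for insertions $P(\bx)=\prod_i\binom{z_i-1}{\delta_i(\bx)}$. The vector $\delta(\bx)$ determines $\bx$. Summing over all nonnegative integer vectors with sum $k$, Vandermonde's identities give
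\begin{equation}\label{eq:P}
\sum_{\bx\in X}P(\bx)\le\binom nk\ \text{ for deletions},\qquad\sum_{\bx\in X}P(\bx)\le\binom{n+k}k\ \text{ for insertions}.
\end{equation}

\subsection{The non-multiset model}

The following theorem gives the constant of proportionality in Theorem \ref{thm:list}.

\begin{theorem}\label{thm:sharp}
Let $q\ge2$ and $t\ge1$ be fixed, and let $n^{t-1}\ll N\ll n^t$.
\begin{enumerate}
\item[(i)] For exactly $t$ deletions, $\displaystyle\LL\sim\binom t{\lfloor t/2\rfloor}\frac{\binom nt}N$.
\item[(ii)] For exactly $t$ insertions, $\displaystyle\LL\sim\max_{1\le k\le t}q^{t-k}\binom tk\frac{\binom nt}N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta=1$ for deletions and $\theta=q$ for insertions. Both claims say that $N\LL/\binom nt$ tends to $\max_{1\le k\le t}\theta^{t-k}\binom tk$.

Let $X=T(Y)$ be a largest list. By Theorem \ref{thm:list} we have $|X|\ge2$ for large $n$, so Lemma \ref{lem:structure} applies. A pattern of $k$ errors extends to one of $t$ errors in $\binom{n-k}{t-k}$ ways for deletions, and in at most $q^{t-k}\binom{n+t}{t-k}$ ways for insertions. By Lemma \ref{lem:structure}(iii) and \eqref{eq:P},
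$$|X|\,(N-Bn^{t-1})\le\theta^{t-k}\binom tk\binom{n_*}t,$$
where $n_*$ is as in Theorem \ref{thm:list}. This gives the upper bound.

For the lower bound, fix $k\in[1,t]$ and $\epsilon>0$, and put $s=t-k$ and
\begin{equation}\label{eq:r}
r=\left\lceil\left(\frac{(1+\epsilon)\,s!\,N}{(\theta n)^s}\right)^{1/k}\right\rceil.
\end{equation}
Then $1\ll r\ll n$. Let $\bz$ have length $n-k$ for deletions and $n+k$ for insertions, and let it have $\rho=\lfloor|\bz|/r\rfloor$ runs with lengths in $[r,2r-1]$. For deletions, let $X$ consist of the words obtained by lengthening $k$ different runs of $\bz$ by one symbol, and let $Y$ consist of the subsequences of $\bz$ of length $n-t$. For insertions, shorten $k$ runs instead, and take the supersequences of length $n+t$.

Every word of $Y$ can be obtained from every $\bx\in X$, and $|Y|=O(n^s)\ll N$. Make one sticky error in each of the $k$ modified runs of $\bx$. Then choose $s$ positions in the other runs, and delete them or, for insertions, put an arbitrary symbol before each of them. The output is in $Y$. The number of these patterns is at least $(r-1)^k\theta^s\binom{n-2kr}s\sim(1+\epsilon)N$. By \eqref{eq:list}, we have $X\subseteq T(Y)$ for large $n$. Finally,
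\begin{equation}\label{eq:X}
|X|=\binom\rho k\sim\frac{n^k}{k!\,r^k}\sim\frac{\theta^s}{1+\epsilon}\binom tk\frac{\binom nt}N,
\end{equation}
and $\epsilon$ was arbitrary.
\end{proof}

Lemma \ref{lem:structure} also shows when decoding becomes unique. This remains so when the transmitted word belongs to a code, a setting suggested in \cite{JLL}. Two words of length $n$ have \emph{distance at least $\ell$} if they have no common subsequence of length $n-\ell+1$.

\begin{corollary}\label{cor:codes}
Let $q\ge2$ and $1\le\ell\le t$ be fixed. Put $p=1/2$ for deletions and $p=1/(2q)$ for insertions. In the non-multiset model, the largest $N$ for which a list can contain two words at distance at least $\ell$ is
$$M\sum_{j=\ell}^t\binom tjp^j(1-p)^{t-j}+O(n^{t-1}).$$
\end{corollary}

\begin{proof}
Fix at most $t$ runs of a word, with total length $n/2+O(1)$. A fraction $p+O(1/n)$ of all single errors are sticky in these runs, and only $O(n^{t-1})$ patterns have two errors in the same place. So the displayed expression counts the patterns with at least $\ell$ sticky errors in these runs. For runs of smaller total length it is an upper bound.

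Let $N>Bn^{t-1}$, and apply Lemma \ref{lem:structure} to two words $\bx,\bx'$ of a list which have distance at least $\ell$. Taking the shorter version of each run gives a common subsequence of length $n-k$, so $k\ge\ell$. The vectors $\delta(\bx)$ and $\delta(\bx')$ have disjoint supports. Hence, for one of the two words, the runs in the support have total length at most $n/2+O(1)$. Lemma \ref{lem:structure}(iii) gives the upper bound.

For the lower bound, take $0^{a+\ell}1^b$ and $0^a1^{b+\ell}$, where $a+b=n-\ell$ and $|a-b|\le1$. Let $Y$ consist of all words of the output length which are subsequences of $0^a1^b$ or, for insertions, supersequences of $0^{a+\ell}1^{b+\ell}$. Then $|Y|=O(n^{t-1})$. For each of the two words, all patterns with at least $\ell$ sticky errors in the appropriate run have output in $Y$, and \eqref{eq:list} applies.
\end{proof}

For $\ell=1$ and deletions, the fraction of patterns is $1-2^{-t}$, in agreement with Theorem \ref{thm:JLL}. For $\ell=1$ and insertions, it is $1-(1-\frac1{2q})^t$. This gives, for every fixed $t$, the asymptotic value of the non-multiset threshold studied in \cite{JLLP}. Notice that distance $\ell\le t$ saves only a constant factor here, whereas for binary deletions in the traditional model it saves a factor of order $n^{\ell-1}$ \cite{PGK}.

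\subsection{The multiset model}

We finally measure the value of the multiplicities for deletions. We need the following inequality. Its proof uses the induction on coordinates familiar from the four functions theorem \cite{AD}.

\begin{lemma}\label{lem:tensor}
Let $u_1,\dots,u_\rho>0$. Let $F$ and $G$ be nonnegative, finitely supported functions on $\{0,1,2,\dots\}^\rho$ such that
$$F(\delta)G(\sigma)\le\prod_{i=1}^\rho\frac{u_i^{\delta_i+\sigma_i}}{(\delta_i+\sigma_i)!}\quad\text{for all }\delta,\sigma.$$
Then $\sum_\delta F(\delta)\sum_\sigma G(\sigma)\le\exp\left(\frac32\sum_iu_i\right)$.
\end{lemma}

\begin{proof}
First let $\rho=1$, and put $c_j=u_1^j/j!$. For $j\ge1$, the numbers $A=F(j)G(0)$ and $A'=F(0)G(j)$ are at most $c_j$, and $AA'\le c_0c_{2j}=c_j^2/\binom{2j}j$. From $(c_j-A)(c_j-A')\ge0$ we get $A+A'\le c_j+c_j/\binom{2j}j$. Thus
$$\sum_{a+b=j}F(a)G(b)\le\left(j+\binom{2j}j^{-1}\right)c_j\le\left(\frac32\right)^jc_j.$$
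The last step is checked directly for $j\le3$, and $j+1\le(3/2)^j$ for $j\ge4$. As $F(0)G(0)\le1$, summing over $j$ proves the case $\rho=1$.

For $\rho>1$, let $F_1(a)$ and $G_1(b)$ be the sums of $F$ and $G$ over the vectors with first coordinate $a$ and $b$, respectively. By induction, $F_1(a)G_1(b)\le c_{a+b}\exp(\frac32\sum_{i>1}u_i)$. The case $\rho=1$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $q\ge2$ and $t\ge1$ be fixed, and let $n^{t-1}\ll N\ll n^t$. For exactly $t$ deletions,
$$\frac1{t+1}\left(\frac32\right)^t-o(1)\le\frac{N\LL_m}{\binom nt}\le e\sqrt t\left(\frac32\right)^t+o(1).$$
\end{theorem}

\begin{proof}
For the lower bound, take $\bz$ and $X$ as for deletions in the proof of Theorem \ref{thm:sharp}, but use $\theta=1/2$ in \eqref{eq:r}. Let $\by$ be one of the $\binom\rho s$ words obtained by shortening $s$ different runs of $\bz$ by one symbol. To get $\by$ from $\bx\in X$, we delete two symbols from each of at most $s$ runs and at most one symbol from every other run. Since $\binom{r+1}2\ge r^2/2$, we have $m_\bx(\by)\ge2^{-s}r^t$. Moreover, $\binom\rho s2^{-s}r^t\sim(1+\epsilon)N$. So for large $n$ there is a multiset $Y_m$ of size $N$ with $X\subseteq T(Y_m)$. The bound follows from \eqref{eq:X}, because $\max_{0\le s<t}2^{-s}\binom ts\ge(3/2)^t/(t+1)$.

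For the upper bound, let $X=T(Y_m)$ be a largest list. Apply Lemma \ref{lem:structure} and put $s=t-k$. Let $J$ be the set of indices $i$ such that $\delta_i(\bx)>0$ for some $\bx\in X$. For such $i$ and $\bx$, we have
$$N-Bn^{t-1}\le P(\bx)n^s\le z_in^{t-1}.$$
Hence $\min_{i\in J}z_i\to\infty$ and $|J|=o(n)$. We may assume that $z_i>t$ for all $i\in J$.

Consider the integer vectors $\sigma$ with $0\le\sigma_i\le z_i$ and $\sum_i\sigma_i=s$. Deleting $\delta_i(\bx)+\sigma_i$ symbols from the $i$th run of $\bx$, for every $i$, gives a word $\by_\sigma$ which does not depend on $\bx\in X$. The $i$th run disappears exactly when $\sigma_i=z_i$. Call $\sigma$ \emph{good} if no disappearing run is next to a run $j$ with $j\in J$ or $\sigma_j>0$.

\medskip
\noindent\textbf{Claim 1:} If $\sigma$ is good and $\bx\in X$, then $m_\bx(\by_\sigma)=\prod_i\binom{r_i(\bx)}{\delta_i(\bx)+\sigma_i}$.

\smallskip
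\noindent\textit{Proof of Claim 1.} Keep the first $z_i-\sigma_i$ symbols of each run. As $\sigma$ is good, every deleted symbol differs from the next kept symbol, if there is one. So this is the leftmost embedding of $\by_\sigma$. Symmetrically, keeping the last $z_i-\sigma_i$ symbols gives the rightmost embedding. Every embedding places each symbol between its positions in these two, and therefore in the same run. This proves Claim 1.

\medskip
Let $G(\sigma)$ be the multiplicity of $\by_\sigma$ in $Y_m$ if $\sigma$ is good, and let $G$ vanish on all other vectors.

\medskip
\noindent\textbf{Claim 2:} We have $|X|\,(N-Bn^{t-1})\le|X|\sum_\sigma G(\sigma)+o(n^t)$.

\smallskip
\noindent\textit{Proof of Claim 2.} For each $\bx\in X$, fix $N$ deletion vectors which produce $Y_m$. All but at most $Bn^{t-1}$ of them consist of one of the $P(\bx)$ sticky patterns and a set $S$ of $s$ further positions. Let $\sigma_i$ count the positions of $S$ in the $i$th run. At most $\sum_\sigma G(\sigma)$ of the fixed vectors have a good $\sigma$.

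If $\sigma$ is not good, then a position of $S$ lies in a run of length at most $t$ which is next to a run in $J$ or next to the run of another position of $S$. There are $O(|J|n^{s-1})=o(n^s)$ such sets $S$. By \eqref{eq:P}, they account for $o(n^t)$ vectors over all $\bx\in X$. This proves Claim 2.

\medskip
Let $\xi=2t/(3n)$ and $u_i=\xi\max_{\bx\in X}r_i(\bx)$. Then $\frac32\sum_iu_i\le\frac32\xi(n+t|J|)=t+o(1)$. Let $F$ be $\xi^t$ on the vectors $\delta(\bx)$ with $\bx\in X$, and zero elsewhere. Since $G(\sigma)\le m_\bx(\by_\sigma)$ for every $\bx\in X$ and every good $\sigma$, Claim 1 shows that Lemma \ref{lem:tensor} applies. It gives
$$|X|\sum_\sigma G(\sigma)\le\xi^{-t}e^{t+o(1)}\le(1+o(1))\,e\sqrt t\left(\frac32\right)^t\frac{n^t}{t!},$$
where we used $t!\le e\sqrt t\,(t/e)^t$. The upper bound now follows from Claim 2.
\end{proof}

\begin{remark}
For deletions and $n^{t-1}\ll N\ll n^t$, Theorems \ref{thm:sharp} and \ref{thm:multi} show that $\LL/\LL_m$ equals $(4/3)^t$ up to factors polynomial in $t$. We have not determined the exact constant for $\LL_m$.

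The assumption $N\gg n^{t-1}$ cannot be dropped from Theorem \ref{thm:sharp}. For two deletions its constant is $2$, while Example \ref{ex:alt} gives $N\LL\ge(6-o(1))\binom n2$ at $N=3n-7$. For $N=O(n^{t-1})$, Theorem \ref{thm:list} gives the order of the list size, but the constants remain open.
\end{remark}

\end{document}
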